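# Variable Selection at Zero Cost: The Exact Minimax Risk of Multi-task Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$ linear regression tasks that share at most $s$ relevant variables out of $p$. The bound $s$ is known, and the noise is i.i.d. Gaussian with known variance $\sigma^2$. Least squares on $s$ variables supplied by an oracle has prediction risk $\sigma^2sK$. Suppose that the columns have unit norm and that the Gram matrix of any $2s$ columns has eigenvalues at least $b$. We prove that if $K\sqrt b\ge 40\log(ep)$, then the minimax risk without the oracle is *exactly* $\sigma^2sK$, with no asymptotics and no condition on signal strength. In fact, one estimator, an average over all small subsets, has strictly smaller risk than each of the $\binom ps$ least squares fits at every mean vector, sparse or not. For $s\le p/2$, the condition on $K$ is optimal over this class of designs up to an absolute constant. The same domination holds for any finite family of linear models of equal dimension that are well separated in trace norm. This covers every design shared by sufficiently many tasks. Finally, when a sparse condition number $\kappa$ is known and $K\ge C\kappa^{11}\log(e\kappa p)$, a sparse polynomial-time estimator is exactly minimax and also recovers the support of sufficiently strong signals.

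## 1 Introduction

Many learning problems consist of several regression tasks that depend on the same few variables. Joint selection of these variables can improve both prediction and support recovery [13, 14]. The number of tasks is often large. In the fMRI study of Chen, He, Lawrence and Carbonell [5], ten of 218 semantic features are chosen to predict 500 or 4,500 voxels from 60 stimulus words.

The usual goal is to do as well as an oracle that knows the relevant variables. Fan and Li [7] formalized this as the *oracle property*. Building on [18, 19], Chen et al. proposed the adaptive multi-task lasso and elastic-net and studied this property for a fixed number of tasks. They left a growing number of tasks to future work.

Existing guarantees fall short of that goal in two ways. (1) The oracle property is an asymptotic statement about strong signals. In fixed dimension, estimators that have it also have unbounded worst-case risk relative to least squares [10]. (2) Guarantees that hold for all signals charge for the search. Lounici et al. [13] bound the risk of the multi-task lasso by a design-dependent multiple of $\sigma^2s(K+\log p)$ and prove a nearly matching lower bound. Rigollet and Tsybakov [15] attain the optimal rate on arbitrary designs. The inequality of Leung and Barron [12] has leading constant one, but adds $4\sigma^2\log\binom ps$. A logarithmic remainder is unavoidable for general families of estimators [1]. For ordered smoothers, Bellec and Yang [2] reduce it to a constant multiple of $\sigma^2$.

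In this paper, we show that with enough tasks the remainder is zero, and we find how many tasks this takes. We work with Gaussian noise of known variance, unit-norm columns and a known bound $s$. Let $b$ be a lower bound on the eigenvalues of the Gram matrix of any $2s$ columns.

1. If $K\ge 40\log(ep)/\sqrt b$, one estimator dominates all $s$-variable least squares fits at every mean vector. The minimax risk is then exactly the oracle risk (Theorem 5.1).
2. For $s\le p/2$, the order $\log p/\sqrt b$ cannot be improved. When $K$ is below a small multiple of $\log(p/s)/\sqrt b$, some designs incur the full price, of order $\sigma^2s\log(p/s)$ (Theorem 5.2).
3. For arbitrary linear models of equal dimension, a Kraft-type inequality in the trace-norm distance between their projections gives a zero remainder. A single pair that is too close in this distance rules it out (Theorem 5.3).
4. Under two-sided sparse eigenvalue bounds, and with more tasks, the exact minimax risk is attained by a sparse estimator in polynomial time (Theorem 5.4).

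To our knowledge, the exact finite-sample minimax risk was not known for this model.

Our tools have a long history. We use James–Stein shrinkage [9], Stein's risk formula [16], and the calculation for exponentially weighted mixtures due to George [8] and Leung and Barron [12]. Mixtures of shrinkage estimators appear in [8, 11]. In [8], the estimator dominated is the unrestricted one, whereas we must dominate every submodel fit. The negative variance term that we exploit appears in [12] and is central to $Q$-aggregation [6]. For orthogonal designs, Cai [4] obtained block oracle inequalities with exponentially small remainders and a constant factor on the variance. The new step here is to show that the shrinkage gain and the variance term together exceed the entropy of the weights at every data point.

Section 2 fixes notation, and Sections 3 and 4 describe the two estimators. Section 5 states the results and Section 6 discusses their limits. All proofs are in the Appendix.

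## 2 Background

Task $k$ has a fixed $n\times p$ design $X^{(k)}$ whose columns have unit $l_2$-norm. We assume $p\ge2$ and $1\le s\le p$, and we allow $p>n$. As in [5], let $\mathbf X$ be the block diagonal matrix with blocks $X^{(1)},\dots,X^{(K)}$, and stack the responses:

$$\mathbf y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_N),\qquad N=nK. \tag{2.1}$$

For a coefficient vector $\beta$, the *row* $\beta_j\in\mathbb R^K$ collects the coefficients of variable $j$. We call $\beta$ *$s$-sparse* if it has at most $s$ nonzero rows. The sparse model says that $\mu=\mathbf X\beta^*$ for an $s$-sparse $\beta^*$. Vector norms are Euclidean and logarithms are natural.

For $A\subseteq\{1,\dots,p\}$, let $\mathbf X_A$ contain the $K|A|$ columns of the variables in $A$. Let $V_A$ be their span and $\Sigma_A=\mathbf X_A^T\mathbf X_A$. Note that $\mathbf X_j^T\mathbf X_j=I_K$. Let $P_A$ be the orthogonal projection onto $V_A$, and $Q_A=I-P_A$. We write $\widehat\beta_A$ for the least squares coefficients on $A$, extended by zeros when needed. The risk of this fit is

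$$\mathbb E\|P_A\mathbf y-\mu\|^2=\|Q_A\mu\|^2+\sigma^2\dim V_A .$$

The minimax risk of the sparse model is

$$R^*=\inf_{\widehat\mu}\ \sup_{\beta^*\ s\text{-sparse}}\ \mathbb E\|\widehat\mu-\mathbf X\beta^*\|^2 .$$

Least squares is minimax on a fixed subspace. Together with [12], this gives

$$\sigma^2sK\ \le\ R^*\ \le\ \sigma^2sK+4\sigma^2\log\binom ps \tag{2.2}$$

whenever some $\mathbf X_A$ with $|A|=s$ has full column rank. We call $R^*-\sigma^2sK$ the *price of selection*. By rescaling $\mathbf y$, we take $\sigma=1$ in the algorithms and proofs.

## 3 Adaptive Multi-task Subset Averaging

Algorithm 1 follows the three-stage pattern of adaptive methods. It computes initial fits, derives a weight for each variable, and shrinks according to these weights. It does so on every small subset and averages the results.

**Algorithm 1** Adaptive Multi-task Subset Averaging

**Input:** $\mathbf y$, $\mathbf X$, $s$.

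1. For each $A$ with $|A|\le s$, compute $\widehat\beta_A$. Form the probability weights
$$w_A\propto\exp\{-(\|Q_A\mathbf y\|^2+2K|A|)/8\}.$$
2. Let $W_A$ be the diagonal matrix that multiplies row $j\in A$ by $(1+\|\widehat\beta_{A,j}\|^2)^{-1}$.
3. Set
$$\widehat\beta^*=\sum_{|A|\le s}w_A\Big(\widehat\beta_A-K(I+\Sigma_A)^{-1}W_A\widehat\beta_A\Big). \tag{3.3}$$

**Output:** $\widehat\beta^*$.

The factor $(I+\Sigma_A)^{-1}$ keeps the shrinkage of correlated variables from accumulating. It is the reason that no upper eigenvalue bound is needed.

The following heuristic explains the threshold. A row of squared norm $t$ is in doubt only if $bt\lesssim\log p$, and the doubt costs about $\log p$. Shrinking that row saves about $K^2/(K+t)$. The saving covers the cost once $K^2b\gtrsim\log^2p$.

## 4 Computation

Algorithm 1 enumerates subsets, and its output is not sparse. Algorithm 2 removes both drawbacks for well-conditioned designs. Its first step is a forward–backward search in the spirit of Zhang [17], with thresholds that end just above the noise level. Define

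$$D(A)=\|Q_A\mathbf y\|^2+K|A|,\qquad \Pi_{A,j}=P_{A\cup\{j\}}-P_{A\setminus\{j\}},\qquad T_j(A)=\|\Pi_{A,j}\mathbf y\|^2-K .$$

**Algorithm 2** Search, Prune and Shrink

**Input:** $\mathbf y$, $\mathbf X$, $s$, and $\kappa\ge1$.

**Initialization:** $A=\emptyset$, $\zeta=1/(36\kappa)$, $\eta=\zeta/(56\kappa^2)$, $a=1/(\kappa sK)$. Let $L\ge0$ be the least integer with $2^L\eta K\ge\|\mathbf y\|^2$.

1. For each level $\lambda=2^L\eta K,\ 2^{L-1}\eta K,\dots,\eta K$:
   - While possible, delete some $j\in A$ with $T_j(A)\le\lambda$, or add some $j\notin A$ with $T_j(A)>2\lambda$.
   - Then record the set of $s$ variables in $A$ with the largest $\|\widehat\beta_{A,j}\|$, or all of $A$ if $|A|\le s$.

   Abort this step as soon as $|A|>37\kappa^2s$ or one level uses more than $100\kappa^2s$ moves.
2. Let $\widetilde A$ be the recorded set with the smallest $D$, and let $A'=\{j\in A:T_j(A)>\zeta K\}$. Set $\widehat A=A'$ if Step 1 was not aborted, $|A'|\le s$, and $D(A')\le D(\widetilde A)+sK$. Otherwise set $\widehat A=\widetilde A$.
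3. For each $j$, set
$$\widehat\beta^*_j=\Big(1-\frac a{1+\|\widehat\beta_{\widehat A,j}\|^2}\Big)\widehat\beta_{\widehat A,j}.$$

**Output:** the $s$-sparse vector $\widehat\beta^*$.

The first level makes no move and records $\emptyset$, so $\widetilde A$ always exists. Each move needs $O(p)$ least squares fits. The number of arithmetic operations is therefore polynomial in $n$, $p$, $K$, $\kappa$ and $\log(2+\|\mathbf y\|)$.

## 5 Statistical Property

We use two conditions on the design, with $b>0$.

(A1) $\|\mathbf X\beta\|^2\ge b\|\beta\|^2$ for all $2s$-sparse $\beta$.

(A2) $b\|\beta\|^2\le\|\mathbf X\beta\|^2\le\kappa b\|\beta\|^2$ for all $40\kappa^2s$-sparse $\beta$.

Since the columns have unit norm, $b\le1$. Under (A2), also $1/b\le\kappa$. The corresponding conditions on the number of tasks are as follows.

(B1) $K\sqrt b\ge40\log(ep)$.

(B2) $K\ge C_0\kappa^{11}\log(e\kappa p)$, where $C_0$ is a sufficiently large absolute constant.

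**THEOREM 5.1.** *Assume (A1) and (B1), and let $\widehat\beta^*$ be the output of Algorithm 1. Then the following hold for every $\mu\in\mathbb R^N$.*

1. *For every $S$ with $|S|=s$,*
$$\mathbb E\|\mathbf X\widehat\beta^*-\mu\|^2<\mathbb E\|P_S\mathbf y-\mu\|^2 .$$
2. *For every $S$ with $|S|<s$,*
$$\mathbb E\|\mathbf X\widehat\beta^*-\mu\|^2\le\mathbb E\|P_S\mathbf y-\mu\|^2+8\sigma^2p\,e^{-K\sqrt b/20}.$$

*In particular, $R^*=\sigma^2sK$.*

**REMARK 1.** The sparse model need not hold in parts 1 and 2. The estimator thus predicts better than least squares on the best $s$-variable basis, even when that basis is only an approximation. Part 2 shows that overstating $s$ costs an exponentially small amount, provided that (A1) and (B1) hold for the stated $s$.

The next theorem shows that (B1) has the right dependence on both dimension and collinearity. Put $c_1=5\cdot10^{-6}$.

**THEOREM 5.2.** *Let $s<p\le n$ and $0<b\le1$. Take an integer $1\le r\le\min(s,p-s)$, and put $q=1+\lfloor(p-s)/r\rfloor$. There is a design, shared by all tasks, with unit-norm columns and smallest Gram eigenvalue $b$, such that*

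$$K\sqrt b\le\frac{\log q}{1700}\quad\Longrightarrow\quad R^*\ge\sigma^2sK+c_1\sigma^2r\log q .$$

**REMARK 2.** With $r=1$, the price is positive whenever $K\sqrt b\le\log(p-s+1)/1700$. With $r=s\le p/2$, we have $q=\lfloor p/s\rfloor$, and the lower bound on the price has the order of the upper bound in (2.2). So for $s\le\sqrt p$ and $p$ large, the worst-case price falls from order $\sigma^2s\log p$ to exactly zero while $K$ changes by a constant factor.

We now remove the eigenvalue condition and the sparsity structure. Let $\{V_A:A\in\mathcal F\}$ be any finite family of at least two distinct $d$-dimensional subspaces of $\mathbb R^N$, with projections $P_A$ and $Q_A=I-P_A$. Define

$$\rho(A,B)=\operatorname{tr}\,(P_AQ_BP_A)^{1/2}.$$

This is the sum of the sines of the principal angles between $V_A$ and $V_B$. It equals half the trace norm of $P_A-P_B$.

**THEOREM 5.3.** *In model (2.1), the following hold.*

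1. *Suppose that*
$$\sum_{B\ne A}e^{-\rho(A,B)/256}\le\frac12\qquad\text{for every }A\in\mathcal F. \tag{5.4}$$
*Then there is an estimator $\widehat\mu$ with $\mathbb E\|\widehat\mu-\mu\|^2<\min_{A}\mathbb E\|P_A\mathbf y-\mu\|^2$ for every $\mu\in\mathbb R^N$. The minimax risk over $\bigcup_AV_A$ is exactly $\sigma^2d$.*
2. *If $\rho(A,B)\le1/1800$ for some $A\neq B$, then the minimax risk over $\bigcup_AV_A$ exceeds $\sigma^2d$.*

**COROLLARY 5.1.** *Let all tasks share any design $X$ of rank greater than $s$. Let $\mathcal F$ be the family of distinct $s$-dimensional subspaces of $\mathbb R^n$ spanned by columns of $X$. Let $\alpha>0$ be the smallest value of $\rho$ between two of them. Then $R^*=\sigma^2sK$ if $K\alpha\ge256\log(2|\mathcal F|)$, and $R^*>\sigma^2sK$ if $K\alpha\le1/1800$.*

Indeed, the possible means form the union of the $K$-fold products of these subspaces, and taking this product multiplies $\rho$ by $K$.

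The last theorem gives exact minimaxity and both parts of the oracle property for one efficient estimator.

**THEOREM 5.4.** *Assume (A2) and (B2), and let $\widehat\beta^*$ be the output of Algorithm 2. Let $\mu=\mathbf X\beta^*$, where $\beta^*$ has row support $S$ with $|S|\le s$.*

1. *We have $\mathbb E\|\mathbf X(\widehat\beta^*-\beta^*)\|^2<\sigma^2\min\{sK,\ |S|K+1\}$.*
2. *Suppose that $\|\beta^*_j\|^2>\sigma^2K/(4b)$ for all $j\in S$. With probability at least $1-e^{-cK/\kappa^{11}}$, we have $\widehat A=S$ and*
$$\big\|\Sigma_S^{1/2}(\widehat\beta^*_S-\beta^*_S)-Z\big\|\le\frac{\sigma}{2K}.$$
*Here $Z=\Sigma_S^{-1/2}\mathbf X_S^T\epsilon\sim N(0,\sigma^2I)$, and $c>0$ is an absolute constant.*

## 6 Conclusion

With order $\log p/\sqrt b$ tasks, knowing which $s$ variables matter does not lower the minimax prediction risk at all. For $s\le p/2$, this many tasks are needed on some designs.

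The results concern in-sample prediction under independent Gaussian noise of known variance. They do not cover the correlated noise of real fMRI data, and we report no experiments. We have not optimized the constants or the exponent in (B2). It remains open whether a polynomial-time estimator can reach the threshold (B1).

## 7 Appendix

Throughout, $\sigma=1$. We use Stein's formula [16]: if $F:\mathbb R^N\to\mathbb R^N$ is continuously differentiable with polynomially bounded derivative, then

$$\mathbb E\|\mathbf y-F(\mathbf y)-\mu\|^2=\mathbb E\big[N+\|F\|^2-2\operatorname{div}F\big].$$

We write $H$ for Shannon entropy and $h$ for binary entropy. We use $h(x)\le x\log(e/x)$ on $[0,1]$, and

$$x\log(e/x)\le1.22\sqrt x\qquad(x\ge0). \tag{7.5}$$

### 7.1 A risk bound for mixtures

**LEMMA 7.1.** *Let $\{V_A\}$ be a finite family of subspaces. Put $C_A=\|Q_A\mathbf y\|^2+2\dim V_A-N$ and $w_A\propto e^{-C_A/8}$. Let $g_A:\mathbb R^N\to V_A$ be bounded and continuously differentiable, with bounded derivative. Define*

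$$\widehat\mu=\sum_Aw_A(P_A\mathbf y-g_A),\qquad \Gamma_A=2\operatorname{div}g_A-\tfrac94\|g_A\|^2,$$

$$G=\sum_Aw_A\Gamma_A+\frac18\sum_{A,B}w_Aw_B\|P_A\mathbf y-P_B\mathbf y\|^2 .$$

*Then, for every member $S$ of the family and every $\mu$,*

$$\mathbb E\|\widehat\mu-\mu\|^2-\mathbb E\|P_S\mathbf y-\mu\|^2\le\mathbb E\big[8H(w)+8\log w_S-G\big]. \tag{7.6}$$

*Proof.* Put $r_A=Q_A\mathbf y$, and let bars denote $w$-averages. Define

$$v_r=\sum_A w_A\|r_A-\bar r\|^2,\qquad v_g=\sum_A w_A\|g_A-\bar g\|^2,\qquad v_{rg}=\sum_A w_A\langle r_A-\bar r,g_A-\bar g\rangle .$$

We have $\mathbf y-\widehat\mu=F:=\bar r+\bar g$ and $\nabla w_A=-\frac14w_A(r_A-\bar r)$. Hence

$$\operatorname{div}F=\sum_Aw_A(N-\dim V_A+\operatorname{div}g_A)-\tfrac14v_r-\tfrac14v_{rg}.$$

Since $r_A\perp g_A$,

$$\|F\|^2=\sum_Aw_A(\|r_A\|^2+\|g_A\|^2)-v_r-2v_{rg}-v_g .$$

The integrand in Stein's formula is therefore

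$$\sum_Aw_A\big(C_A+\|g_A\|^2-2\operatorname{div}g_A\big)-\tfrac12v_r-\tfrac32v_{rg}-v_g .$$

Use $-\frac32v_{rg}\le\frac14v_r+\frac94v_g$ and $v_g\le\sum_Aw_A\|g_A\|^2$. As $v_r=\frac12\sum_{A,B}w_Aw_B\|P_A\mathbf y-P_B\mathbf y\|^2$, the integrand is at most $\sum_Aw_AC_A-G$. The definition of $w$ gives $\sum_Aw_AC_A=C_S+8H(w)+8\log w_S$. Finally, $\mathbb EC_S$ is the risk of $P_S\mathbf y$. ∎

### 7.2 Proof of Theorem 5.1

Put $\Lambda=K\sqrt b$. By (B1), $K\ge\Lambda>67$. The fit $\mathbf X\widehat\beta^*$ is the estimator of Lemma 7.1 with

$$g_A=K\mathbf X_AMW_A\widehat\beta_A,\qquad M=(I+\Sigma_A)^{-1}.$$

We bound the integrand of (7.6) at a fixed $\mathbf y$. Write $t_{A,j}=\|\widehat\beta_{A,j}\|^2$.

*The shrinkage gain.* Since $M\Sigma_AM\preceq I/4$,

$$\|g_A\|^2\le\frac{K^2}4\sum_{j\in A}\frac1{1+t_{A,j}} .$$

The diagonal blocks of $M$ satisfy $I\succeq M_{jj}\succeq(I+\mathbf X_j^T\mathbf X_j)^{-1}=I/2$. As $\widehat\beta_A=\Sigma_A^{-1}\mathbf X_A^T\mathbf y$, the chain rule and cyclicity of the trace give

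$$\operatorname{div}g_A=K\sum_{j\in A}\left[\frac{\operatorname{tr}M_{jj}}{1+t_{A,j}}-\frac{2\widehat\beta_{A,j}^TM_{jj}\widehat\beta_{A,j}}{(1+t_{A,j})^2}\right]\ge K\Big(\frac K2-2\Big)\sum_{j\in A}\frac1{1+t_{A,j}} .$$

Because $\frac7{16}K^2-4K\ge\frac38K^2$ for $K\ge64$, we obtain

$$\Gamma_A\ge\frac38K^2\sum_{j\in A}\frac1{1+t_{A,j}}.$$

*The variance term.* Let $\pi_j=\sum_{A\ni j}w_A$ and $q_j=1-\pi_j$. By (A1),

$$\|P_A\mathbf y-P_B\mathbf y\|^2\ge b\sum_{j\in A\setminus B}t_{A,j}+b\sum_{j\in B\setminus A}t_{B,j}.$$

It follows that

$$G\ge\sum_j\sum_{A\ni j}w_A\left[\frac{3K^2}{8(1+t_{A,j})}+\frac{bq_jt_{A,j}}4\right].$$

By the arithmetic–geometric mean inequality, the bracket is at least $K\sqrt{3bq_j/8}-bq_j/4\ge0.6\Lambda\sqrt{q_j}$. This bound does not depend on the size of the coefficients. Set

$$\delta=\sum_{j:\pi_j\le1/2}\pi_j,\qquad u=\sum_{j:\pi_j>1/2}\sqrt{q_j}.$$

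Then

$$G\ge0.6\Lambda\sum_j\pi_j\sqrt{q_j}\ge0.4\Lambda\delta+0.3\Lambda u. \tag{7.7}$$

*The entropy.* A random set is determined by its membership indicators. Subadditivity of entropy, Jensen's inequality and (7.5) give

$$H(w)\le\sum_jh(\pi_j)\le\delta\log(ep/\delta)+1.22u .$$

Put $\xi=pe^{-\Lambda/20}$. By (B1), $\xi\le1/(2e^2)$. Combining the last bound with (7.7) and $\Lambda>67$ yields

$$8H(w)+8\log w_S-G\le8\delta\log(e\xi/\delta)-10u+8\log w_S. \tag{7.8}$$

Since $\delta\log(e\xi/\delta)\le\xi$, the right side is at most $8\xi$. This proves part 2.

Now let $|S|=s$. If $w_S\le1/2$, the right side of (7.8) is at most $8\xi-8\log2<0$. If $w_S>1/2$, then $\{j:\pi_j>1/2\}=S$. The inequality $\sum_j\pi_j\le s$ then gives $\delta\le\sum_{j\in S}q_j\le u^2$. By (7.5), $8\delta\log(e\xi/\delta)\le9.76u$. As $w_S<1$, the right side of (7.8) is again negative. This proves part 1.

Every $s$-sparse mean lies in some $V_S$ with $|S|=s$. Part 1 and (2.2) therefore give $R^*=sK$. ∎

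### 7.3 Proof of Theorem 5.2

**LEMMA 7.2.** *Let $q\ge2$, and let $V_1,\dots,V_q$ have orthonormal bases $(a_{il})_{l\le d}$. Suppose that there are angles $\alpha_l\in[0,\pi/2]$ with*

$$\langle a_{il},a_{jl'}\rangle=\cos\alpha_l\cdot\mathbf 1\{l=l'\}\qquad(i\ne j).$$

*If $0<\rho:=\sum_l\sin\alpha_l\le(\log q)/1200$, then some prior on $\bigcup_iV_i$ has Bayes risk at least $d+c_1\log q$.*

*Proof.* Write $\ell=\log q$. For $\alpha_l>0$, put $v_l=\ell/(8\rho\sin\alpha_l)\ge1$. For $\alpha_l=0$, put $v_l=v$, a large number. Draw $J$ uniformly from $\{1,\dots,q\}$ and $\theta_l\sim N(0,v_l)$, all independently. Set $\mu=\sum_l\theta_la_{Jl}$. Define $p_i=\Pr(J=i\mid\mathbf y)$ and

$$m_i=\mathbb E[\mu\mid\mathbf y,J=i]=\sum_l\frac{v_l}{1+v_l}\langle\mathbf y,a_{il}\rangle a_{il}.$$

By the law of total variance, the Bayes risk equals

$$\sum_l\frac{v_l}{1+v_l}+\frac12\mathbb E\sum_{i,j}p_ip_j\|m_i-m_j\|^2. \tag{7.9}$$

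The first term is at least $d-8\rho^2/\ell-d/v$. For $j\ne i$, the squared distance from $m_i$ to $V_j$ is

$$Y_i=\sum_l\sin^2\alpha_l\Big(\frac{v_l}{1+v_l}\Big)^2\langle\mathbf y,a_{il}\rangle^2 .$$

So the second term of (7.9) is at least $\frac12\mathbb E[(1-p_J)Y_J]$.

By convexity, the Kullback–Leibler divergence between the laws of $\mathbf y$ given $J=i$ and given $J=j$ is at most

$$\sum_lv_l(1-\cos\alpha_l)\le\sum_lv_l\sin^2\alpha_l=\ell/8 .$$

The mutual information of $J$ and $\mathbf y$ is thus at most $\ell/8$. If $J$ could be guessed with probability at least $3/4$, data processing would bound this information below by

$$\frac34\log\frac{3q}4+\frac14\log\frac q{4(q-1)}.$$

For $q=2$, this exceeds $0.13>\ell/8$. For $q\ge3$, it exceeds $\frac34\ell-0.57>\ell/8$. Hence $\Pr(p_J\le1/2)\ge1/4$.

The variable $Y_J$ is a nonnegative combination of independent $\chi^2_1$ variables, with mean $\nu\ge\ell/16$. Thus $\mathbb Ee^{-tY_J}\le(1+2t\nu)^{-1/2}$ for $t>0$. Markov's inequality with $t=1/(2x\nu)$ gives $\Pr(Y_J\le x\nu)\le\sqrt{ex}$. Take $x=1/(64e)$. With probability at least $1/8$, both $p_J\le1/2$ and $Y_J\ge\ell/(1024e)$ hold. Therefore (7.9) is at least

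$$d+\ell\Big(\frac1{32768e}-\frac8{1200^2}\Big)-\frac dv .$$

The coefficient of $\ell$ exceeds $c_1$, so a large $v$ finishes the proof. ∎

To prove the theorem, choose $X$ with a block diagonal Gram matrix. It has $r$ blocks $(1-b)\mathbf 1\mathbf 1^T+bI$ of size $q$, and an identity block of size $p-rq\ge s-r$. Its smallest eigenvalue is $b$.

Within each of the first $r$ blocks, the spaces $V_{\{j\}}$ satisfy Lemma 7.2 with $d=K$ and $\cos\alpha_l=1-b$, since $\rho\le K\sqrt{2b}\le(\log q)/1200$. Put independent copies of the lemma's prior on these blocks. Put independent $N(0,vI_K)$ priors on $s-r$ of the remaining rows, and set all other rows to zero. The resulting $\beta^*$ is $s$-sparse. The blocks span orthogonal spaces, so their Bayes risks add. Letting $v\to\infty$ gives $R^*\ge sK+c_1r\log q$. ∎

### 7.4 Proof of Theorem 5.3

Part 2 follows from Lemma 7.2 with $q=2$, using the principal vectors of $V_A$ and $V_B$ as bases.

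For part 1, we construct the fields $g_A$ of Lemma 7.1. Fix $A$, and let $B$ range over $\mathcal F\setminus\{A\}$. Write $\rho_B=\rho(A,B)$. By (5.4), $\rho_B\ge256\log2>177$. Define

$$\Theta_B=(P_AQ_BP_A)^{1/2},\qquad t_B=\|\Theta_B\mathbf y\|^2,\qquad u_B=\frac{\sqrt{1+t_B}}{\rho_B},\qquad f_B=\frac{\rho_B\Theta_B\mathbf y}{1+t_B}.$$

The field $f_B$ takes values in $V_A$. Since $0\preceq\Theta_B\preceq I$ and $\operatorname{tr}\Theta_B=\rho_B$, direct differentiation gives

$$\|f_B\|\le\frac1{u_B},\qquad\operatorname{div}f_B\ge\frac{1-2/\rho_B}{u_B^2},\qquad\rho_B\|\nabla\log u_B\|\le\frac1{u_B}. \tag{7.10}$$

We combine these fields through a smooth minimum of the $u_B$. Let $m=m(\mathbf y)>0$ be the unique solution of

$$\sum_B\phi_B=1,\qquad\phi_B=(m/u_B)^{\rho_B/64}.$$

It is smooth by the implicit function theorem, and $m\le u_B$ for every $B$. Differentiating gives

$$\nabla\phi_B=\tfrac1{64}\phi_B\rho_B(\nabla\log m-\nabla\log u_B).$$

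These gradients sum to zero. By (7.10),

$$\Big(\sum_B\phi_B\rho_B\Big)\|\nabla\log m\|\le\sum_B\phi_B\rho_B\|\nabla\log u_B\|\le\frac1m ,$$

and hence $\sum_B\|\nabla\phi_B\|\le1/(32m)$.

If $u_B>e^{1/4}m$, then $\phi_B\le e^{-\rho_B/256}$. By (5.4), such $B$ carry total weight at most $1/2$. The field $f=\sum_B\phi_Bf_B$ therefore satisfies $\|f\|\le1/m$ and

$$\operatorname{div}f\ge\frac1{m^2}\left[\Big(1-\frac2{177}\Big)\frac{e^{-1/2}}2-\frac1{32}\right]\ge\frac1{4m^2}.$$

Set $g_A=f/9$. This field and its derivative are bounded, because $m\ge e^{-1/4}\min_Bu_B\ge e^{-1/4}/\max_B\rho_B$. Moreover,

$$\Gamma_A\ge\frac1{36m^2}\ge\frac{\rho_B^2}{36(1+t_B)}\qquad\text{for every }B\ne A.$$

Now put $q=1-w_A$, $\widetilde w_B=w_B/q$ and $\bar\rho=\sum_B\widetilde w_B\rho_B$. Since $P_B\mathbf y\in V_B$, we have $\|P_A\mathbf y-P_B\mathbf y\|^2\ge\|Q_BP_A\mathbf y\|^2=t_B$. Thus

$$\begin{aligned}\Gamma_A+\frac18\sum_Bw_B\|P_A\mathbf y-P_B\mathbf y\|^2&\ge\sum_B\widetilde w_B\left[\frac{\rho_B^2}{36(1+t_B)}+\frac{qt_B}8\right]\\&\ge\frac{\bar\rho\sqrt q}{\sqrt{72}}-\frac q8\ \ge\ \frac{\bar\rho\sqrt q}9 .\end{aligned}$$

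Gibbs' inequality and (5.4) give $H(\widetilde w)\le\bar\rho/256$. By (7.5) and $\bar\rho>177$,

$$8H(w)=8h(q)+8qH(\widetilde w)\le\sqrt q\,\Big(9.76+\frac{\bar\rho}{32}\Big)<\frac{\bar\rho\sqrt q}9 .$$

This comparison holds for every $A$. Averaging with the weights $w_A$ gives $G>8H(w)$ at every $\mathbf y$. Lemma 7.1 now gives strict domination. The minimax risk over the union is then at most $d$, and it is at least $d$ on any single $V_A$. ∎

### 7.5 Proof of Theorem 5.4

Here $C$ denotes an absolute constant that may change between appearances. All sets $A$ have size at most $38\kappa^2s$, which includes every set that the search visits. Put

$$e_A=\|Q_A\mu\|^2,\qquad d_A=|A\triangle S|,\qquad M_{A,J}=\sum_{j\in J}\Pi_{A,j},$$

where $J\subseteq A$ or $J=S\setminus A$. Let $\gamma$ be the least squares coefficients of $\mu$ on $A$. By (A2), $b\|\gamma-\beta^*\|^2\le e_A$.

**LEMMA 7.3.** *We have $\operatorname{tr}M_{A,J}=K|J|$ and $\|M_{A,J}\|_{\rm op}\le\kappa$. Moreover,*

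$$b\|\gamma_J\|^2\le\mu^TM_{A,J}\mu\le\|\gamma_J\|^2\quad(J\subseteq A),\qquad\mu^TM_{A,S\setminus A}\,\mu\ge be_A .$$

*Proof.* Each $\Pi_{A,j}$ is a projection of rank $K$, which gives the trace.

Let $j\in A$, and let a vector $x$ have least squares coefficients $\theta$ on $A$. Then $\Pi_{A,j}x=Q_{A\setminus\{j\}}\mathbf X_j\theta_j$, whose squared norm lies between $b\|\theta_j\|^2$ and $\|\theta_j\|^2$. Since $\|\theta\|^2\le\|x\|^2/b$, the claims for $J\subseteq A$ follow.

For $j\in J=S\setminus A$, the projection is onto the range of $Q_A\mathbf X_j$, whose Gram matrix lies between $bI$ and $I$. Hence

$$\|\mathbf X_J^TQ_Ax\|^2\le x^TM_{A,J}x\le\|\mathbf X_J^TQ_Ax\|^2/b\le\kappa\|x\|^2 .$$

Finally, $e_A=\langle\beta^*_J,\mathbf X_J^TQ_A\mu\rangle$ and $\|\beta_J^*\|^2\le e_A/b$. Cauchy–Schwarz gives $\|\mathbf X_J^TQ_A\mu\|^2\ge be_A$. ∎

**LEMMA 7.4.** *Let $\tau\ge0$ be the smallest number such that, for all $A$ and $J$ as above,*

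$$\Big|\sum_{j\in J}T_j(A)-\mu^TM_{A,J}\mu\Big|\le\tfrac12\mu^TM_{A,J}\mu+\tau|(A\triangle S)\cup J|, \tag{7.11}$$

$$|D(A)-D(S)-e_A|\le\tfrac12e_A+\tau d_A, \tag{7.12}$$

$$\big|\epsilon^T(P_A-P_S)\epsilon-K(|A|-|S|)\big|\le\tau d_A. \tag{7.13}$$

*Then $\Pr(\tau>2\sqrt{\kappa Kt}+6\kappa t)\le48pe^{-t}$ for all $t>0$.*

*Proof.* For symmetric $M$ and $x>0$, with probability at least $1-2e^{-x}$,

$$|\epsilon^TM\epsilon-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|_{\rm op}\,x;$$

see [3, Example 2.12] and [2, Eq. (5.7)]. If $0\preceq M\preceq\kappa I$, the Gaussian tail bound gives $|2\mu^TM\epsilon|\le\frac12\mu^TM\mu+4\kappa x$ with probability at least $1-2e^{-x}$.

For (7.11), let $d=|(A\triangle S)\cup J|$. Apply both bounds to $M_{A,J}$ with $x=dt$, using $\|M_{A,J}\|_F^2\le\kappa Kd$.

For (7.12) and (7.13), note that

$$D(A)-D(S)=e_A+2\mu^TQ_A\epsilon-\epsilon^T(P_A-P_S)\epsilon+K(|A|-|S|).$$

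Take $x=d_At$. Apply the first bound to $P_A-P_S$, which has operator norm at most one and rank at most $Kd_A$. Apply the second to $Q_A$.

The cases $d=0$ and $d_A=0$ are trivial. At most $(3p)^d$ pairs $(A,J)$ have a given $d\ge1$, and at most $p^d$ sets have $d_A=d$. The total failure probability is at most $\min\{1,\,8\sum_{d\ge1}(3pe^{-t})^d\}\le48pe^{-t}$. ∎

Applying (7.13) to $A$ and to $\emptyset$ also gives

$$\|P_A\epsilon\|^2\le K|A|+\tau(|A|+2s). \tag{7.14}$$

For a set $A$, write $f=|A\setminus S|$ and $r=|S\setminus A|$, so that $d_A=f+r$.

**PROPOSITION 7.1.** *Every level $\lambda\ge8\kappa^2\tau$ is completed without an abort. Its final set satisfies $d_A\le14\kappa^2r$ and $e_A\le8\kappa\lambda r$.*

*Proof.* Suppose that no move is possible from $A$. By (7.11) with $J=S\setminus A$ and Lemma 7.3,

$$e_A\le4\kappa\lambda r+2\kappa\tau d_A .$$

For $J=A\setminus S$, we have $\|\gamma_J\|^2\le\kappa e_A$. So (7.11) gives

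$$\lambda f\le\tfrac32\kappa e_A+\tau d_A\le6\kappa^2\lambda r+\tfrac12\lambda(f+r).$$

Thus $d_A\le14\kappa^2r$. It follows that $\tau d_A\le\frac74\lambda r$ and $e_A\le8\kappa\lambda r$.

We exclude aborts by induction on the level. The first level makes no move. At a later level, consider

$$\Psi(A)=D(A)-D(S)+\tfrac32\lambda(|A|-|S|).$$

Each move lowers $\Psi$ by at least $\lambda/2$. The starting set is final for level $2\lambda$, so the bounds just proved and (7.12) give $\Psi\le47\kappa^2\lambda s$ there. Every visited set has $\Psi(A)\ge\lambda(11f-13s)/8$, again by (7.12). Therefore $f\le36\kappa^2s$ throughout, and there are at most $98\kappa^2s$ moves. Neither abort condition occurs. ∎

Put $\delta=\eta/(8\kappa^2)$ and $\mathcal E=\{\tau\le\delta K\}$. On this event, any mistake in selection lowers the loss.

**PROPOSITION 7.2.** *On $\mathcal E$, we have $\widehat A=A'$. With $r'=|S\setminus A'|$,*

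$$e_{A'}\le Kr'/4,\qquad\|P_{A'}\mathbf y-\mu\|^2\le\|P_S\mathbf y-\mu\|^2-Kr'/4 .$$

*If $r'=0$, then $A'=S$.*

*Proof.* Proposition 7.1 applies to every level. The last set $A$ has $e_A\le8\kappa\eta Kr$ and $\tau d_A\le2\eta Kr$. Let $f'=|A'\setminus S|$. By (7.11) with $J=A'\setminus S$,

$$\zeta Kf'\le\tfrac32\kappa e_A+\tau d_A\le14\kappa^2\eta Kr=\zeta Kr/4 .$$

Thus $f'\le r/4\le r'/4$. In particular $|A'|\le s$, and $r'=0$ implies $A'=S$.

Next take $J=(A\cap S)\setminus A'$, so that $r'=r+|J|$. By (7.11) and Lemma 7.3,

$$\tfrac b2\|\gamma_J\|^2\le\zeta K|J|+\tau(d_A+|J|)\le2\zeta Kr'.$$

Since $\gamma$ vanishes on $S\setminus A$,

$$\begin{aligned}e_{A'}\le\kappa b\|\beta^*_{S\setminus A'}\|^2&\le2\kappa b\big(\|\gamma_J\|^2+\|\gamma-\beta^*\|^2\big)\\&\le8\kappa\zeta Kr'+2\kappa e_A\le9\kappa\zeta Kr'=Kr'/4 .\end{aligned}$$

By (7.13), the difference of the two losses is at most

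$$e_{A'}+K(f'-r')+\delta K(f'+r')\le-Kr'/4 .$$

Finally, (7.12) gives $D(A')-D(\widetilde A)\le\frac38sK+4s\delta K\le sK$. So Step 2 accepts $A'$. ∎

**PROPOSITION 7.3.** *For every $\mathbf y$, we have $e_{\widehat A}\le C\kappa^4s(K+\tau)$.*

*Proof.* We always have $|\widehat A|\le s$ and $D(\widehat A)\le D(\widetilde A)+sK$. By (7.12), it suffices to find a recorded set $A^\circ$ with $D(A^\circ)-D(S)\le C\kappa^4s(K+\tau)$.

If the first level is below $8\kappa^2\tau$, take $A^\circ=\emptyset$, since then $D(\emptyset)=\|\mathbf y\|^2\le8\kappa^2\tau$.

Otherwise, let $\lambda$ be the smallest level with $\lambda\ge8\kappa^2\tau$. Then $\lambda\le K+16\kappa^2\tau$. Let $A$ be its final set and $A^\circ$ its recorded set. Keeping the $s$ largest rows gives the best $s$-sparse approximation of $\widehat\beta_A$, so it at most doubles the distance to $\beta^*$. By (A2), Proposition 7.1 and (7.14),

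$$e_{A^\circ}\le4\kappa\big(e_A+\|P_A\epsilon\|^2\big)\le C\kappa^4s(K+\tau).$$

Another use of (7.12) finishes the proof. ∎

*The shrinkage step.* For $|A|\le s$, put $g_A=a\mathbf X_AW_A\widehat\beta_A$, with $W_A$ as in Algorithm 1. Let $\ell(A)=\|P_A\mathbf y-g_A-\mu\|^2$. The loss of Algorithm 2 is $\ell(\widehat A)$. By (A2),

$$\|g_A\|^2\le\kappa a^2s/4\le1/(4sK^2). \tag{7.15}$$

Shrinkage changes the least squares loss by at most $2\|g_A\|\|P_A\epsilon\|+\|g_A\|^2$. On $\mathcal E$, (7.14) bounds this by $2/\sqrt K+1/(4K^2)\le K/8$. Proposition 7.2 therefore gives $\ell(\widehat A)\le\ell(S)$ on $\mathcal E$.

By Proposition 7.3, (7.14) and (7.15), both $e_{\widehat A}$ and $\ell(\widehat A)$ are always at most $U:=C\kappa^4s(K+\tau)$. Hence

$$\mathbb E\ell(\widehat A)\le\mathbb E\ell(S)+\mathbb E\big[U\,\mathbf 1\{\mathcal E^c,\ \widehat A\ne S\}\big]. \tag{7.16}$$

Let $t_0=\delta^2K/(16\kappa)$, which is an absolute constant times $K/\kappa^{11}$. Lemma 7.4 gives $\Pr(\mathcal E^c)\le48pe^{-t_0}$. Under (B2), it also gives $\mathbb E(K+\tau)^4\le CK^4$. By Cauchy–Schwarz,

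$$\omega:=\mathbb E\big[U(1+\kappa U+\kappa K)\mathbf 1_{\mathcal E^c}\big]\le C\kappa^9s^2K^2\sqrt p\,e^{-t_0/2}<\frac1{\kappa s}=aK. \tag{7.17}$$

The strict inequality holds for large $C_0$, since $K\le C\kappa^{11}t_0$, $s\le p$, and (B2) makes $t_0$ a large multiple of $\log(e\kappa p)$.

Put $\Omega=\sum_{j\in S}(1+\|\widehat\beta_{S,j}\|^2)^{-1}$. Then $\operatorname{div}g_S\ge a(K-2)\Omega$ and $\|g_S\|^2\le\kappa a^2\Omega\le a\Omega$. Stein's formula gives

$$\mathbb E\ell(S)\le K|S|-aK\,\mathbb E\Omega .$$

If $|S|<s$, then (7.16) and (7.17) yield $\mathbb E\ell(\widehat A)<K|S|+1\le sK$.

If $|S|=s$, let $z=\min_{j\in S}\|\beta^*_j\|^2$. Since $\mathbb E\|\widehat\beta_{S,j}\|^2\le\|\beta^*_j\|^2+\kappa K$, Jensen's inequality gives $\mathbb E\Omega\ge1/(1+z+\kappa K)$. Because $|\widehat A|\le s$, the event $\widehat A\ne S$ means that a relevant variable is missing. On that event, $z\le\kappa e_{\widehat A}\le\kappa U$. The last term of (7.16) is therefore at most $\omega/(1+z+\kappa K)$, and

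$$\mathbb E\ell(\widehat A)\le sK-\frac{aK-\omega}{1+z+\kappa K}<sK .$$

This proves part 1.

For part 2, work on $\mathcal E$, which has probability at least $1-e^{-t_0/2}$ under (B2). If $r'\ge1$, the signal condition gives $e_{A'}\ge b\|\beta^*_{S\setminus A'}\|^2>Kr'/4$. This contradicts Proposition 7.2, so $\widehat A=S$. The vector $\Sigma_S^{1/2}(\widehat\beta^*_S-\beta^*_S)-Z$ then has norm $\|g_S\|$, which is at most $1/(2K)$ by (7.15). ∎
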